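\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Threshold Structure in Scheduling Local State Estimates with Packet Drops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the structure theorem of Leong, Dey and Quevedo for sensors that send local state estimates over a shared channel with independent and identically distributed (i.i.d.) packet drops. The theorem says that an optimal schedule changes sensor at thresholds of the error covariance, and that for an unstable system it transmits whenever the covariance is large. Over a finite horizon, this follows from one identity. Over an infinite horizon, under the original steady state and stability assumptions, one fixed point argument produces a solution of the Bellman equation together with its monotonicity. No existence theorem for Markov decision processes is used, and no limit is taken in the horizon or in a discount factor. The only case of the original statement that is left out is a degenerate tie, in which it is false. We also show that the companion monotonicity theorem for transmitted scalar measurements is false. Its threshold conclusion is recovered for one sensor, a finite horizon and no packet drops.
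\end{abstract}

\section{Introduction}
In variance based event triggered estimation \cite{TrimpeDAndrea}, a sensor saves energy by staying silent until the error covariance at a remote estimator has grown large. Leong, Dey and Quevedo \cite{LDQ} showed that rules of this kind arise from an optimization. In their model several sensors share a lossy channel and send local state estimates, and the cost weighs estimation error against energy. Their main theorem \cite[Theorem IV.3]{LDQ} describes how the costs of the available actions compare as the covariance grows. It has an infinite horizon form \cite[Lemma IV.5]{LDQ}, and for one sensor it yields an optimal threshold policy \cite[Theorem IV.8]{LDQ}. These are the results that we reprove.\footnote{Statement numbers and comments on \cite{LDQ} refer to its arXiv version.}

\emph{Related Work}: The single sensor result was obtained through submodularity in \cite{LDQ_ECC}, and a version with a communication rate constraint appears in \cite{MoSinopoliShiGarone}. In \cite{LDQ}, the finite horizon result rests on an induction showing that the value functions are increasing. Most of the work lies in the infinite horizon. There the Bellman equation is solved by an existence theorem for countable state Markov decision processes (MDPs) \cite[Corollary 7.5.10]{Sennott}. Its hypotheses are checked using first passage computations and the stability results of \cite{XuHespanha,Schenato}. The structure is then carried over by appealing to the convergence of relative value iteration. A later single sensor proof \cite[Lemma 1]{WuDingChengShi} verifies the general conditions for a monotone MDP and uses a vanishing discount argument.

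Our tools are classical. Fixed point theorems were applied to the average cost equation with finitely many states in \cite{FedergruenSchweitzer,Schweitzer}. Gaubert and Gunawardena \cite{GaubertGunawardena} obtain eigenvectors of finite dimensional monotone homogeneous maps from bounded invariant sets of subsolutions or supersolutions. What is added here is an explicit invariant set for the scheduling problem, whose state space is infinite and whose costs may be unbounded.

For scalar measurements without packet drops, Dance and Silander \cite{DanceSilander} proved threshold optimality over a discounted infinite horizon, for a wide class of costs, using mechanical words and majorization. They also observed numerically that the cost difference between the two actions need not be monotone in their setting.

\emph{Summary of Contributions}:
\begin{itemize}
\item Over a finite horizon we keep the induction of \cite{LDQ} and shorten the rest. The cost of every action is an affine function of the cost of silence, and both parts of \cite[Theorem IV.3]{LDQ} can be read off from this. The identity also isolates a tie in which the second part fails as printed (Remark \ref{tie_remark}).
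\item The main simplification concerns the infinite horizon, with steady state local filters and the stability condition of \cite{LDQ}. A single application of the Schauder--Tychonoff theorem proves both the existence result \cite[Theorem III.1]{LDQ} and the structural result \cite[Lemma IV.5]{LDQ}, with the same proviso on ties. It replaces the MDP existence theorem, the Markov chain analysis, the cited stability results and the convergence of relative value iteration. The last of these can actually fail (Remark \ref{rvi_remark}).
\item The monotonicity asserted in \cite[Theorem V.2]{LDQ} for transmitted scalar measurements is false, even for one sensor (Example \ref{counterexample}). We give a short proof that a threshold policy is nevertheless optimal for one sensor over a finite horizon when no packets are dropped. We do not settle this threshold question when measurements can be dropped.
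\end{itemize}

Sections \ref{model_sec} and \ref{optimization_sec} recall the model and the two optimization problems. Section \ref{structure_sec} contains the whole proof of the main theorem. Section \ref{meas_sec}, on which nothing else depends, deals with measurements.

\section{System Model}
\label{model_sec}
As in \cite{LDQ}, a process is observed by $M$ sensors,
\begin{equation*}
x_{k+1}=Ax_k+w_k,\qquad y_{m,k}=C_mx_k+v_{m,k},
\end{equation*}
where the noises are independent, white, zero mean and Gaussian, with covariances $Q$ and $R_m$. Every $(A,C_m)$ is detectable and $(A,Q^{1/2})$ is stabilizable. We write $r(A)$ for the spectral radius, and call $A$ unstable if $r(A)\geq1$. Sensor $m$ runs a Kalman filter, whose filtered error covariance $P^s_{m,k}$ converges to a steady state value $\bar P_m$.

At each time the remote estimator chooses an action $m\in\{0,1,\dots,M\}$. Action $0$ is silence. Under action $m\geq1$, sensor $m$ spends energy $E_m\geq0$ to send its estimate, which arrives with probability $\lambda_m$, independently of the past. Simultaneous transmissions collide, so they are never better than silence. The same is true of a sensor with $\lambda_m=0$, which can be deleted. We put $E_0=0$ and label the sensors so that
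\begin{equation*}
0=\lambda_0<\lambda_1\leq\dots\leq\lambda_M\leq1 .
\end{equation*}

The remote estimator is the one for which the structural results of \cite{LDQ} are stated. It adopts an estimate that arrives, and otherwise predicts. With $f(X)\triangleq AXA^T+Q$, its error covariance obeys
\begin{equation*}
P_k=\begin{cases}P^s_{m,k}, & \text{if a packet from sensor $m$ arrives},\\ f(P_{k-1}), & \text{if no packet arrives}.\end{cases}
\end{equation*}
The state space is therefore
\begin{equation*}
\mathcal S\triangleq\{f^j(P^s_{m,k}) : 1\leq m\leq M,\ j\geq0,\ k\geq1\}.
\end{equation*}
\emph{Steady state} means that $P^s_{m,k}=\bar P_m$ for all $m$ and $k$.

\section{Optimization of Transmission Scheduling}
\label{optimization_sec}
Fix a weight $\beta\in(0,1)$. Under a policy taking actions $m_1,m_2,\dots$ from $P_0\in\mathcal S$, the cost up to time $K$ is
\begin{equation*}
W_K\triangleq\sum_{k=1}^K\mathbb E\big[\beta\tr P_k+(1-\beta)E_{m_k}\big].
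\end{equation*}
At time $k$, and for a function $h:\mathcal S\to\mathbb R$, define
\begin{align}
c_m(P)&\triangleq\beta\tr\big[\lambda_mP^s_{m,k}+(1-\lambda_m)f(P)\big]+(1-\beta)E_m,\nonumber\\
\psi^h_m(P)&\triangleq c_m(P)+\lambda_mh(P^s_{m,k})+(1-\lambda_m)h(f(P)),\nonumber\\
T_kh&\triangleq\min_{0\leq m\leq M}\psi^h_m .\label{operator}
\end{align}
Terms multiplied by $\lambda_0$ are omitted. Thus $c_m\geq0$ is the expected cost of one step under action $m$, and $\psi^h_m$ adds the expected future cost as measured by $h$.

The finite horizon problem is to minimize $W_K$. Its value functions are given by
\begin{equation*}
J_{K+1}=0,\qquad J_k=T_kJ_{k+1},
\end{equation*}
and the optimal actions at time $k$ are the minimizers in (\ref{operator}) with $h=J_{k+1}$.

The infinite horizon problem is to minimize $\limsup_K W_K/K$ in steady state. Here $T_k=T$ does not depend on $k$, and the Bellman equation reads
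\begin{equation}
\label{bellman}
\rho+h=Th .
\end{equation}
The assumption of \cite[Theorem III.1]{LDQ} is that $A$ is stable or that $\lambda_m>1-1/r(A)^2$ for some sensor. With our labelling, this is the single condition
\begin{equation}
\label{stability}
(1-\lambda_M)\,r(A)^2<1 .
\end{equation}

\section{Structural Properties of Optimal Transmission Scheduling}
\label{structure_sec}

\emph{Preliminaries}: Matrices are compared in the positive semi-definite order, and ``increasing'' and ``decreasing'' are meant in the weak sense. The map $f$ preserves this order. We need two standard facts about its iterates. First, $\bar P_m\leq f(\bar P_m)$, because these are the steady state covariances after and before a measurement update. Applying $f$ repeatedly gives
\begin{equation}
\label{chain}
\bar P_m\leq f(\bar P_m)\leq f^2(\bar P_m)\leq\cdots .
\end{equation}
Second, if $A$ is unstable, let $\xi^*$ be a unit left eigenvector for an eigenvalue of modulus at least one. Stabilizability gives $\xi^*Q\xi>0$, and for every $X\geq0$,
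\begin{equation}
\label{growth}
\tr f^j(X)\geq\xi^*f^j(X)\xi\geq j\,\xi^*Q\xi .
\end{equation}

A packet that arrives erases the old covariance, while a packet that is lost has the same effect on it as silence. Accordingly, the definitions give
\begin{equation}
\label{identity}
\psi^h_m(P)=b_m+(1-\lambda_m)\,\psi^h_0(P),
\end{equation}
where $b_m=(1-\beta)E_m+\lambda_m[\beta\tr P^s_{m,k}+h(P^s_{m,k})]$ does not depend on $P$, and
\begin{equation}
\label{silence}
\psi^h_0(P)=\beta\tr f(P)+h(f(P)).
\end{equation}

\begin{lemma}
\label{increasing_lemma}
If $h$ is increasing, then so are $\psi^h_0$ and $T_kh$.
\end{lemma}
\begin{proof}
By (\ref{silence}), $\psi^h_0$ is increasing. By (\ref{identity}), so is each $\psi^h_m$, and hence so is their minimum.
\end{proof}

\subsection{Finite Horizon Costs}

\begin{theorem}
\label{finite_theorem}
Fix $k\in\{1,\dots,K\}$, let $h=J_{k+1}$, and write $\psi_m=\psi^h_m$.
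\\(i) For $0\leq m<n\leq M$, the function $\psi_m-\psi_n$ is increasing. In particular, so is the gain $\phi_n\triangleq\psi_0-\psi_n$ from using sensor $n$.
\\(ii) Let $m,n$ be any actions, and let $P\leq P'\leq P''$ in $\mathcal S$ with $f(P)\neq f(P')$. If $\psi_m(P)\leq\psi_n(P)$ and $\psi_m(P')\geq\psi_n(P')$, then $\psi_m(P'')\geq\psi_n(P'')$.
\\(iii) If $A$ is unstable, then silence is not optimal at any $P\in\mathcal S$ of sufficiently large trace.
\end{theorem}

\begin{proof}
Starting from $J_{K+1}=0$, Lemma \ref{increasing_lemma} shows that $h$ and $\psi_0$ are increasing. By (\ref{identity}),
\begin{equation}
\label{difference}
\psi_m-\psi_n=b_m-b_n+(\lambda_n-\lambda_m)\psi_0 ,
\end{equation}
which is (i). In (ii) we have $\tr f(P)<\tr f(P')$, so $\psi_0(P)<\psi_0(P')\leq\psi_0(P'')$. An affine function of $\psi_0$ that is nonpositive at the first of these values and nonnegative at the second is nonnegative at the third.

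For (iii), write $P=f^j(P^s_{m,l})$. The matrices $P^s_{m,l}$ form a bounded set, so $\tr P\to\infty$ forces $j\to\infty$. Since $h$ is bounded below, (\ref{growth}) and (\ref{silence}) give $\phi_M(P)=\lambda_M\psi_0(P)-b_M\to\infty$.
\end{proof}

Parts (i) and (ii) give \cite[Theorem IV.3]{LDQ}, and their proof allows $\lambda_m=0$ as well.

\begin{remark}
\label{tie_remark}
The condition $f(P)\neq f(P')$ does not appear in \cite{LDQ}. If $f(P)=f(P')$, the two hypotheses of (ii) say only that $m$ and $n$ tie at $P'$. By (\ref{difference}), the conclusion then holds if and only if $\lambda_m\leq\lambda_n$ or $f(P'')=f(P')$. Thus every true instance of the original statement is covered.

False instances do exist. Take $k=K$, $\beta=1/2$, $A=Q=1$, and two sensors in steady state with $C_m=1$, $R_m=2$, $\lambda_1=E_1=1/2$ and $\lambda_2=E_2=3/4$. Then $\mathcal S=\{1,2,\dots\}$ and $2\psi_m(P)=P+1-\lambda_m(P-1)$. The sensors tie at $P=P'=1$, yet $\psi_2(2)<\psi_1(2)$.
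\end{remark}

Ties cause no difficulty for the schedule if they are broken consistently. Let $m^*(P)$ be the largest $m$ minimizing $\psi_m(P)$.

\begin{corollary}
\label{monotone_corollary}
If $P\leq P'$, then $m^*(P)\leq m^*(P')$.
\end{corollary}
\begin{proof}
Let $m<n=m^*(P)$. The function $\psi_m-\psi_n$ is nonnegative at $P$, and hence at $P'$ by part (i). So $m\neq m^*(P')$.
\end{proof}

As the covariance grows, this schedule moves from silence through the sensors in order of reliability, possibly skipping some actions, and never returns to an action it has left. For a scalar system with two sensors, this gives the patterns listed in \cite[Corollary IV.4]{LDQ}.

\subsection{Infinite Horizon Costs}
The proofs above use only that $h$ is increasing and bounded below. It is therefore enough to find such a solution of (\ref{bellman}). We use the Schauder--Tychonoff theorem \cite[Theorem 5.28]{Rudin}: \emph{a continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.} Our space is $\mathbb R^{\mathcal S}$ with the topology of pointwise convergence.

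\begin{theorem}
\label{infinite_theorem}
Assume steady state and (\ref{stability}). Then (\ref{bellman}) has a solution $(\rho,h)$ in which $h$ is increasing, bounded below, and at most $L(1+\tr P)$ for some constant $L$. Consequently, the conclusions of Theorem \ref{finite_theorem} and Corollary \ref{monotone_corollary} hold with this $h$ in place of $J_{k+1}$.
\end{theorem}

\begin{proof}
The expected cost of using sensor $M$ until a packet arrives is
\begin{equation*}
B(P)\triangleq\sum_{j\geq0}(1-\lambda_M)^j\,c_M(f^j(P)).
\end{equation*}
Choose $s>\max\{1,r(A)^2\}$ with $(1-\lambda_M)s<1$. Then $\tr f^j(P)=O(s^j)(1+\tr P)$ uniformly in $P$, so $0\leq B(P)\leq L(1+\tr P)$ for some $L$. Let
\begin{equation*}
\mathcal H\triangleq\{h\text{ increasing} : h(\bar P_M)=0,\ h\leq B,\ h\leq Th\}.
\end{equation*}

This set contains $0$. It is closed and convex, because $h\leq Th$ is the system of affine inequalities $h\leq\psi^h_m$, $0\leq m\leq M$. At the point $\bar P_M$, these inequalities give
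\begin{equation*}
0\leq c_m(\bar P_M)+\lambda_mh(\bar P_m)+(1-\lambda_m)B(f(\bar P_M))
\end{equation*}
for $m=1,\dots,M$. Hence $h(\bar P_m)\geq-L'$, with $L'$ independent of $m$ and of $h\in\mathcal H$. By (\ref{chain}), $-L'\leq h\leq B$ on all of $\mathcal S$. So $\mathcal H$ is a closed subset of a product of compact intervals, and is compact.

Now put $\widehat Th\triangleq Th-(Th)(\bar P_M)$. This map is continuous, since each value of $Th$ is a continuous function of finitely many values of $h$. Let $h\in\mathcal H$. Then $\widehat Th$ vanishes at $\bar P_M$, and is increasing by Lemma \ref{increasing_lemma}. Since $(Th)(\bar P_M)\geq h(\bar P_M)=0$,
\begin{equation*}
\widehat Th\leq Th\leq\psi^h_M\leq c_M+(1-\lambda_M)\,B\circ f=B .
\end{equation*}
Finally, $T$ preserves pointwise inequalities and commutes with adding constants, so $h\leq Th$ implies $\widehat Th\leq T\widehat Th$. Thus $\widehat T$ maps $\mathcal H$ into itself and has a fixed point $h$. This is (\ref{bellman}) with $\rho=(Th)(\bar P_M)$.
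\end{proof}

For completeness, we include the usual check that the Bellman equation identifies an optimal policy.

\begin{corollary}
\label{verification}
In the setting of Theorem \ref{infinite_theorem}, the optimal average cost is $\rho$, and the stationary policy $m^*$ attains it.
\end{corollary}
\begin{proof}
Summing $\rho+h\leq\psi^h_{m_k}$ along any policy gives
\begin{equation*}
W_K\geq K\rho+h(P_0)-\mathbb E[h(P_K)],
\end{equation*}
with equality for $m^*$. As $h$ is bounded below, $m^*$ has average cost at most $\rho$. Under any policy of finite average cost, $\mathbb E[\tr P_K]$ is bounded along a subsequence. So is $\mathbb E[h(P_K)]$, and hence $\limsup_KW_K/K\geq\rho$.
\end{proof}

\begin{remark}
\label{rvi_remark}
The map $\widehat T$ is one step of relative value iteration. If its iterates from $0$ converge, their limit lies in $\mathcal H$, so the conclusions above apply to that limit too. But they need not converge. Take one sensor with $A=Q=C_1=\lambda_1=1$, $R_1=E_1=2$ and $\beta=1/2$. Then $\mathcal S=\{1,2,\dots\}$ and
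\begin{equation*}
(Th)(P)=\min\{\tfrac12(P+1)+h(P+1),\ \tfrac32+h(1)\}.
\end{equation*}
The iterates alternate between $(0,0,0,\dots)$ and $(0,\frac12,\frac12,\dots)$, while $(0,\frac14,\frac14,\dots)$ is a fixed point.
\end{remark}

\subsection{Single Sensor Case}

\begin{theorem}
Let $M=1$ and assume steady state. Over a finite horizon, it is optimal to transmit at time $k$ exactly when $P_{k-1}\geq P^{\mathrm{th}}_k$, for some $P^{\mathrm{th}}_k\in\mathcal S\cup\{\infty\}$. Over an infinite horizon, under (\ref{stability}), the same holds with a constant threshold. The thresholds are finite if $A$ is unstable.
\end{theorem}
\begin{proof}
By (\ref{chain}), $\mathcal S$ is an increasing sequence, and the optimal action $m^*\in\{0,1\}$ is increasing along it. Take the first state with $m^*=1$, or $\infty$ if there is none. For unstable $A$, such a state exists by (\ref{growth}) and property (iii).
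\end{proof}

\section{Transmitting Measurements}
\label{meas_sec}

\subsection{System Model and Optimization}
Suppose now that the system is scalar and that a single sensor sends its measurement. We drop the sensor index, and let $P>0$ denote the prediction error variance. Put
\begin{equation*}
\theta\triangleq\frac{C^2}{R},\qquad \mu(P)\triangleq\frac{P}{1+\theta P},\qquad \kappa\triangleq(1-\beta)E .
\end{equation*}
The next variance is $f(\mu(P))$ if a measurement arrives, and $f(P)$ otherwise. With $x^+\triangleq\max\{x,0\}$, the finite horizon recursion of \cite[Section V]{LDQ} can be written as $J_{K+1}=0$ and
\begin{align*}
U_k&=\beta f+J_{k+1}\circ f,\\
\phi_k&=\lambda\,(U_k-U_k\circ\mu)-\kappa,\qquad J_k=U_k-\phi_k^+ .
\end{align*}
Here $U_k$ is the cost of silence, and transmitting is optimal exactly when $\phi_k\geq0$.

\subsection{Structural Properties}
A measurement does not erase the old variance, so (\ref{identity}) is no longer available. Theorem V.2 of \cite{LDQ} asserts that $\phi_k$ is still increasing. Its proof bounds a signed sum of four minima from below by the minimum of the signed sum. That step is not valid, and the assertion itself fails.

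\begin{example}
\label{counterexample}
Let $K=2$, $A=2$, $Q=1/3$, $C=R=1$, $\lambda=4/5$, $E=4$ and $\beta=1/2$. With $\delta(P)\triangleq P-\mu(P)=P^2/(1+P)$, we have $\phi_2=\frac85\delta-2$. At $P=1/2$,
\begin{align*}
\phi_2(f(\mu(P)))&=\phi_2(5/3)=-1/3<0,\\
\phi_2(f(P))&=\phi_2(7/3)=46/75>0 .
\end{align*}
So for $P$ near $1/2$,
\begin{equation*}
\phi_1(P)=8\,\delta(P)-\tfrac{32}{25}\,\delta(4P+\tfrac13)-\tfrac25 .
\end{equation*}
Since $\delta'(P)=1-(1+P)^{-2}$, it follows that
\begin{equation*}
\phi_1'(1/2)=\frac{40}{9}-\frac{2912}{625}<0 .
\end{equation*}
\end{example}

A threshold policy needs only that $\phi_k$, once nonnegative, stays nonnegative. We prove this for $\lambda=1$. As in \cite{LDQ}, the induction hypothesis is enlarged so that it survives further filter updates, but we apply it to a different quantity.

\begin{theorem}
\label{meas_theorem}
Consider a scalar system with one sensor, a finite horizon and $\lambda=1$. If $0<P\leq P'$ and $\phi_k(P)\geq0$, then $\phi_k(P')\geq0$. Hence a threshold policy, with time varying and possibly infinite thresholds, is optimal.
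\end{theorem}

\begin{proof}
If $A=0$ or $C=0$, then $\phi_k$ is constant, so assume otherwise. We have $J_k=\min\{U_k,\kappa+U_k\circ\mu\}$. As $f$ and $\mu$ are continuous, increasing and concave, so are all $U_k$ and $J_k$.

Call a pair $(p,q)$ of continuous increasing functions of $t>0$ \emph{admissible} if $0<p<q$ and $d\triangleq1/p-1/q$ is increasing. The pair $(\mu(t),t)$ is admissible, with $d=\theta$. Applying $\mu$ to both members of a pair leaves $d$ unchanged. Applying $f$ multiplies $d$ by the increasing function $A^2\frac{p}{f(p)}\frac{q}{f(q)}$. So both operations preserve admissibility. Call a function $V$ \emph{regular} if
\begin{equation*}
D_V(p,q)\triangleq\frac{[\kappa-V(q)+V(p)]^+}{q-p}
\end{equation*}
is decreasing in $t$ for every admissible pair. Since $q-p=d\,pq$ is increasing, $J_{K+1}=0$ is regular.

Suppose that $J_{k+1}$ is regular. Then so is $U\triangleq U_k$, because
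\begin{equation*}
D_U(p,q)=A^2\big[D_{J_{k+1}}(f(p),f(q))-\beta\big]^+ .
\end{equation*}
In particular, $D_U(\mu(t),t)=[-\phi_k(t)]^+/(t-\mu(t))$ is decreasing. Once it is zero it stays zero, which proves the theorem at time $k$.

It remains to show that $J_k$ is regular. Fix an admissible pair. By what was just proved, the three cases below divide the $t$-axis into consecutive, possibly empty, intervals. The function $D\triangleq D_{J_k}(p,q)$ is continuous, so it suffices to show that it is decreasing on each of them.

Where $\phi_k(q)<0$, we have $D=D_U(p,q)$.

Where $\phi_k(p)<0\leq\phi_k(q)$, we have $D=[U(p)-U(\mu(q))]^+/(q-p)$. Now $p-\mu(q)=p\,\mu(q)(\theta-d)$, so $D$ is zero once $d\geq\theta$. While $d<\theta$,
\begin{equation*}
D=\frac{U(p)-U(\mu(q))}{p-\mu(q)}\cdot\frac{\theta/d-1}{1+\theta q}.
\end{equation*}
Both factors are nonnegative and decreasing. For the first, this is because it is the slope of a chord of the increasing concave function $U$, and both endpoints move to the right.

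Where $\phi_k(p)\geq0$, we have
\begin{equation*}
D=\frac{D_U(\mu(p),\mu(q))}{(1+\theta p)(1+\theta q)},
\end{equation*}
which is again decreasing. This completes the induction.
\end{proof}

\section{Conclusion}
When local estimates are sent over an i.i.d.\ lossy channel, the structure of the optimal schedule comes from the fact that all action costs are affine in one increasing function of the covariance. Under the steady state and stability assumptions of \cite{LDQ}, the infinite horizon needs just one more step, which is to take a fixed point in a compact convex set of increasing subsolutions. When scalar measurements are sent, the gain from transmitting need not be monotone, although thresholds remain optimal for one sensor over a finite horizon without drops. Whether Theorem \ref{meas_theorem} extends to $\lambda<1$ is left open.

\end{document}
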